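# QUADRATIC PROGRAMMING OVER NONCONVEX CONES: STABILITY AND LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

We minimize a quadratic form on the unit sphere subject to $g(Ax)=0$, where $g$ is a fixed system of homogeneous quadratic equations and $A$ is an arbitrary linear map. Among the systems with no nonzero semidefinite combination, we determine those for which the Kuhn-Tucker conditions at the solutions always yield a global Lagrange multiplier. They are the systems built on strongly chordal graphs. In the same class we determine the systems for which the stability constant always bounds the size of a multiplier. Applications include a weakest constraint qualification and a multiplier theorem in Hilbert space.

## 1. INTRODUCTION

Our subject is the nonconvex program

$$(P)\qquad \mu=\min\{p(x):\ g(Ax)=0,\ \|x\|=1\}, \tag{1}$$

where $p$ is a quadratic form on a Euclidean space $X$, $A:X\to R^d$ is linear, and the components of $g:R^d\to R^m$ are quadratic forms. We suppose that $(P)$ is feasible. The system $g$ is fixed, while $A$ and $p$ are arbitrary. A *Lagrange multiplier* is a vector $\lambda$ with

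$$\mu=\min\{p(x)+\lambda g(Ax):\ \|x\|=1\}. \tag{2}$$

It certifies global optimality by one eigenvalue computation. If a multiplier exists, then $(P)$ is stable under perturbation of the right hand side, and every solution is a Kuhn-Tucker point. We ask for which $g$ these necessary conditions are sufficient.

Disjunctive constraints give the main examples. Given a graph, impose $y_iy_j=0$ whenever $i\ne j$ are not adjacent. A graph without edges allows one nonzero coordinate, and a path allows two consecutive ones. For two disjoint cliques, (2) is the matrix inequality $P-\mu I+A_1^t\Lambda A_2+A_2^t\Lambda^tA_1\succeq0$, whose unknown $\Lambda$ is routinely eliminated in control theory, see e.g. Gahinet and Apkarian (1994).

For convex programs, stability is equivalent to the existence of a multiplier, see Gale (1967). Borwein and Wolkowicz (1981) treated affine constraints with values in a finite dimensional convex cone. They gave multiplier and stability theorems without constraint qualification, and sought criteria for regularity in the geometry of the cone. We pursue the same aim for the nonconvex cone $g^{-1}(0)$.

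Call $g$ *regular* if no nonzero combination of its components is semidefinite. The regular systems for which $(P)$ never has a duality gap were classified by Blekherman, Sinn and Velasco (2017), see also Hildebrand (2016). Among the graph systems above they are the chordal ones, see Grone et al. (1984). This does not settle the existence of multipliers, since composition with $A$ can destroy regularity. The case of one equation goes back to Finsler (1937), see Moré (1993). The case of two cliques was settled by Meijer et al. (2024). Scherer (1995) eliminated several unknowns with nested kernels from a strict inequality. For $A=I$, facial reduction on chordal graphs was studied by Tanigawa (2017).

In Section 3 we show that the Kuhn-Tucker conditions suffice, for every $A$, if $g$ is built on a *strongly chordal* graph. This yields a weakest constraint qualification and an extension of Gale's theorem. In Section 4 we prove that no other regular system has this property. When $g^{-1}(0)$ is a finite union of subspaces, the same systems are exactly those for which stability suffices.

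In Section 5 we ask that the stability constant bound a multiplier, up to a factor depending only on $g$. Only two families of regular systems survive: a single equation, and the constraint that at most one of $n$ blocks be nonzero. For the second family the factor depends only on $n$, which gives a multiplier theorem with infinite dimensional range.

Regularity is assumed only in the converse statements, and only of $g$. No constraint qualification is placed on $A$. We do not classify the curved cones for which stability, with no bound on the multiplier, suffices.

## 2. PRELIMINARIES

We use one letter for a quadratic map and its symmetric bilinear map, so that $g(y)=g(y,y)$. We write $q\succeq0$ if the form $q$ is positive semidefinite. The *radical* of $q$ is $\{x:q(x,\cdot)=0\}$. Put $V=R^d$ and

$$L=\{\lambda g:\lambda\in R^m\},\quad C=g^{-1}(0),\quad F=A^{-1}(C),\quad T_y=\{t\in V:g(y,t)=0\}.$$

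Two systems are *equivalent* if they span the same space $L$ after a linear change of coordinates in $V$.

Let $\mu(\varepsilon)$ be the value of $(P)$ with $g(Ax)=\varepsilon$ in place of $g(Ax)=0$, where $\inf\emptyset=+\infty$. We call $(P)$ *stable with constant* $c$ if

$$\mu(\varepsilon)\ge\mu-c\|\varepsilon\|\quad\text{for all }\varepsilon. \tag{3}$$

Set $q=p-\mu\|\cdot\|^2$. Existence of a multiplier, stability, and the Kuhn-Tucker conditions at all solutions then become, respectively:

**(LM)** $q+\lambda g\circ A\succeq0$ for some $\lambda$.

**(ST)** $q(x)+c\|g(Ax)\|\ge0$ for all $x$.

**(KT)** $q\ge0$ on $F$, and for each $z\in F$ with $q(z)=0$ there is $\lambda_z$ with $q(z,\cdot)+\lambda_zg(Az,A\cdot)=0$.

We have

$$\text{(LM)}\Longrightarrow\text{(ST)}\Longrightarrow\text{(KT)}. \tag{4}$$

For the second implication, evaluate (ST) at $z+\tau t$ with $g(Az,At)=0$ and let $\tau\to0$ from both sides. This gives $q(z,t)=0$.

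Every form $q$ which is nonnegative on $F$ comes from a program: pass to $X\times R$ and let $p=q$ and $A$ ignore the new coordinate. Then $\mu=0$ and the three conditions are unchanged. We may therefore work with arbitrary forms $q$.

*Definition 1:* The system $g$ is *lossless* if every form which is positive on $C\setminus\{0\}$ satisfies (LM) with $A=I$.

By compactness such a form satisfies (ST) for some $c$. So $g$ is lossless whenever (ST) always implies (LM).

The next result combines the main theorem of Blekherman, Sinn and Velasco (2017) on 2-regularity with Theorem 0.4 of Eisenbud et al. (2006).

**THEOREM 1:** *Let the real algebraic cone $C$ span $V$, and let $Y$ be its complex Zariski closure. Suppose that every quadratic form which is nonnegative on $C$ agrees on $C$ with a positive semidefinite form. Then the ideal of $Y$ is generated by quadrics, and the irreducible components $Y_1,Y_2,\dots$ can be ordered so that, for each $a>1$,*

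$$Y_a\cap\bigcup_{b<a}Y_b=\operatorname{span}Y_a\cap\operatorname{span}\bigcup_{b<a}Y_b. \tag{5}$$ □

The real points $C_a$ of each component are Zariski dense in it. We write $R_a=\operatorname{span}C_a$.

**LEMMA 1:** *Let $g$ be regular and lossless. Then the following hold.*

*(i) $L$ consists of all quadratic forms which vanish on $C$, and Theorem 1 applies.*

*(ii) The indices $a$ are the nodes of a tree with*

$$\dim V=\sum_a\dim R_a-\sum_{\text{edges }\{a,b\}}\dim (R_a\cap R_b). \tag{6}$$

*For an edge $\{a,b\}$, let $V_{ab}$ be the sum of the spaces $R_e$ on the side of $a$. Then*

$$V_{ab}\cap V_{ba}=R_a\cap R_b\subset C_a\cap C_b. \tag{7}$$

*(iii) If $C_a\ne R_a$, there are a point $y\in C_a$ on no other component, with $\dim T_y=\dim Y_a$, and vectors $t,\nu$ such that*

$$t\in T_y,\qquad g(t)=-2g(y,\nu)\ne0. \tag{8}$$

PROOF. By regularity, the sum of $L$ and the positive semidefinite cone is closed. Hence it contains every form which is nonnegative on $C$. If $q$ vanishes on $C$, then $q+l_1\succeq0$ and $-q+l_2\succeq0$ for some $l_1,l_2\in L$. The sum of these two forms lies in $L$, so both are zero and $q\in L$. Applying this to the square of a linear form shows that $C$ spans $V$. This proves (i).

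The linear space (5) lies in a single $Y_b$ with $b<a$. Join $a$ to such a $b$. This gives a tree, formula (6), and the inclusion in (7). For any subtree, the expression on the right of (6) is an upper bound for the dimension of the sum of its spaces. Applying this to both sides of an edge gives $\dim (V_{ab}\cap V_{ba})\le\dim (R_a\cap R_b)$, which proves (7).

For (iii), take a real point $y$ of $Y_a$ at which $Y$ is nonsingular. Since $L$ generates the ideal, $C$ is near $y$ a manifold with tangent space $T_y$. If $g$ vanished on $T_y$, then $C_a$ would equal $T_y$. So choose $t\in T_y$ with $g(t)\ne0$, and expand $g$ along a curve $y+\tau t+\tau^2\nu+\cdots$ in $C$. □

By (7), $R_a\cap R_b$ lies in every $R_e$ on the path from $a$ to $b$, and no $R_a$ contains another.

For a vertex $i$ of a graph $G$, let $N[i]$ consist of $i$ and its neighbours. A vertex $v$ is *simple* if the sets $N[u]$, $u\in N[v]$, are linearly ordered by inclusion. Then $N[v]$ is a clique. The graph is *strongly chordal* if each nonempty induced subgraph has a simple vertex. Forests and interval graphs are examples.

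Farber (1983) proved that $G$ is strongly chordal if and only if it is chordal and has no induced *sun*. A sun consists of a clique $b_1,\dots,b_k$, $k\ge3$, and pairwise nonadjacent vertices $u_1,\dots,u_k$, where $u_i$ is adjacent only to $b_i$ and $b_{i+1}$ (indices mod $k$).

*Definition 2:* A *strongly chordal system* is given by a strongly chordal graph on $\{1,\dots,d\}$ and the equations

$$y_iy_j=0\quad(j\notin N[i]),\qquad h_Q(y)=0\quad(Q\text{ a maximal clique}). \tag{9}$$

Here $h_Q$ is a quadratic form, possibly zero, in those variables $y_i$, $i\in Q$, which belong to no other maximal clique.

**LEMMA 2:** *Let $q,h$ be quadratic forms with $q\ge0$ on $h^{-1}(0)$. Suppose that $h$ is indefinite, or that $h$ is semidefinite and all common zeros of $q$ and $h$ lie in the radical of $q$. Then $q+\lambda h\succeq0$ for some $\lambda$.*

PROOF. For indefinite $h$ see Moré (1993). Otherwise the common zeros form a subspace of both radicals. After factoring it out, $q$ is positive definite on the radical of $h$, and a large $\lambda$ of the right sign will do. □

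## 3. A LAGRANGE MULTIPLIER THEOREM FOR (P)

**THEOREM 2:** *Let $g$ be a strongly chordal system and let $A$ and $p$ be arbitrary. Then $(P)$ has a Lagrange multiplier if and only if it is stable, and if and only if each of its solutions is a Kuhn-Tucker point.*

PROOF. By (4) we need only show that (KT) implies (LM). Let $A_i$ be the coordinates of $A$ and put $\operatorname{supp}z=\{i:A_iz\ne0\}$.

First suppose that all $h_Q=0$. Let $L_A$ be the span of the forms $A_iA_j$, $j\notin N[i]$. Now $z\in F$ means that $\operatorname{supp}z$ is a clique. The condition in (KT) on a zero $z\in F$ of $q$ reads

$$q(z,\cdot)\in\operatorname{span}\{A_j:\ j\notin N[i]\text{ for some }i\in\operatorname{supp}z\}. \tag{10}$$

Adding an element of $L_A$ to $q$ preserves (KT).

We use induction on the number of vertices. With no vertices, $F=X$ and there is nothing to prove. Let $v$ be a simple vertex and put

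$$X_1=\ker A_v,\qquad X_0=\bigcap_{j\notin N[v]}\ker A_j .$$

Condition (KT) passes to the graph $G-v$ and the space $X_1$. So, after adding an element of $L_A$, we may assume that $q\succeq0$ on $X_1$. If $A_v=0$ we are done. Otherwise choose $w$ with $A_vw=1$, and take $w\in X_0$ if this is possible. Since $X_0\subset F$, we also have $q\succeq0$ on $X_0$. Consider the subspace

$$X_{00}=\{z\in X_0\cap X_1:\ q(z)=0\}.$$

We claim that we can arrange $q(w,X_{00})=0$. Let $U$ be the set of vertices $u$ for which

$$A_v\in\operatorname{span}\{A_j:\ j\notin N[u]\}.$$

Then $A_vA_u\in L_A$ for $u\in U$. Let $z\in X_{00}$. Since $q\succeq0$ on $X_1$, we have $q(z,\cdot)=q(z,w)A_v$. Suppose that $q(z,w)\ne0$. By (10), $\operatorname{supp}z$ is not empty. It lies in $N[v]$ and $v$ is simple, so it contains a vertex $u$ with $N[u]\subset N[i]$ for all $i\in\operatorname{supp}z$. Then (10) gives $u\in U$.

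Thus on $X_{00}$ the functional $q(w,\cdot)$ vanishes wherever all $A_u$, $u\in U$, vanish. It therefore agrees on $X_{00}$ with a combination $f_0$ of these $A_u$. Replace $q$ by $q-2A_vf_0$. This changes $q$ neither on $X_1$ nor on $X_0$, and proves the claim.

The functional $q(w,\cdot)$ now vanishes on the radical of the restriction of $q$ to $X_0\cap X_1$. After adding a vector of $X_0\cap X_1$ to $w$, we therefore have $q(w,X_0\cap X_1)=0$. Define a linear form $f$ on $X=X_1\oplus Rw$ by

$$f=-2q(w,\cdot)\ \text{ on }X_1,\qquad f(w)=\begin{cases}0&\text{if }w\in X_0,\\-q(w)&\text{otherwise.}\end{cases}$$

In both cases $f$ vanishes on $X_0$. So $f$ is a combination of the $A_j$, $j\notin N[v]$, and $A_vf\in L_A$. For $x\in X_1$,

$$(q+A_vf)(x+\tau w)=q(x)+\tau^2\big(q(w)+f(w)\big)\ge0 .$$

This completes the induction.

Now allow arbitrary $h_Q$. Put $X_Q=\{x:\operatorname{supp}x\subset Q\}$. On $X_Q$ every form $\lambda g\circ A$ is a multiple of $h_Q\circ A$. So (KT) and Lemma 2 give $\lambda_Q$ with $q+\lambda_Qh_Q\circ A\succeq0$ on $X_Q$. The form

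$$q'=q+\sum_Q\lambda_Qh_Q\circ A$$

is then positive semidefinite on every $X_Q$. It remains to check (10) for $q'$ at a zero $z\in X_Q$.

Suppose that some $i\in\operatorname{supp}z$ belongs to no other maximal clique. Then $N[i]=Q$, and (10) holds because $q'(z,\cdot)$ vanishes on $X_Q$. If there is no such $i$, then $Az$ lies in the radical of every $h_{Q'}$. Hence $z\in F$ and $q'(z,\cdot)=q(z,\cdot)$, and (10) follows from (KT). The first part of the proof now applies to $q'$. □

*Remark 1.* For two disjoint cliques and $h_Q=0$, Theorem 2 is the non-strict projection lemma of Meijer et al. (2024).

If the graph is only chordal and all $h_Q=0$, a multiplier exists exactly when *one* Kuhn-Tucker vector $\lambda$ serves all solutions. To see sufficiency, replace $q$ by $q+\lambda g\circ A$. By Lemma 2, for large $M$ the form $q(x)+M\|y-Ax\|^2$ is nonnegative on $X\times C$. Apply the completion theorem of Grone et al. (1984) and put $y=Ax$.

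The theorem extends Gale's criterion to nonconvex programs with affine constraint functions.

**COROLLARY 1:** *Let $g$ be a strongly chordal system, $p$ a polynomial of degree at most two on $X$, and $A$ affine. Put $\mu(\varepsilon)=\inf\{p(x):g(Ax)=\varepsilon\}$ and suppose that $\mu=\mu(0)$ is finite. Then*

$$\mu=\inf\{p(x)+\lambda g(Ax):\ x\in X\}$$

*for some $\lambda$ if and only if (3) holds for some $c$.*

PROOF. Necessity is clear. Conversely, homogenize $p-\mu$ and $A$ with an extra variable $\xi$. Then (3) gives (ST) for $\xi\ne0$, and continuity gives it for $\xi=0$. Apply Theorem 2. □

Guignard's condition is the weakest qualification for the *local* Kuhn-Tucker theorem, see Gould and Tolle (1971). For our systems it is also the weakest one for the global relation (2).

**COROLLARY 2:** *Let $g$ be a strongly chordal system and fix a linear $A$. Then $(P)$ has a Lagrange multiplier for every $p$ if and only if, at each unit vector $z\in F$, the tangent cone of $F$ spans $\ker g(Az,A\cdot)$.*

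PROOF. The set $F$ is the union of the pieces $\{x\in X_Q:h(x)=0\}$, where $h=h_Q\circ A$. Take a piece containing $z$. If $h(z,\cdot)\ne0$ on $X_Q$, its tangent cone at $z$ is a hyperplane of $X_Q$. Otherwise the tangent cone is the piece itself. In both cases it is symmetric. So at a solution $z$ the functional $q(z,\cdot)$ vanishes on the span of the tangent cone, and the stated condition gives (KT).

If the condition fails at $z$, choose a linear form $\phi$ which vanishes on the tangent cone but not on $\ker g(Az,A\cdot)$. Write $x=\xi z+x'$ with $x'\perp z$. We claim that $|\xi\phi(x)|\le M\|x'\|^2$ on $F$ for some $M$. On a piece of the first kind, $\phi$ is a multiple of $h(z,\cdot)$ and $2\xi h(z,x')=-h(x')$. On a piece of the second kind, $\phi=0$. On a piece not containing $z$, the claim follows by compactness.

Thus $z$ solves $(P)$ for $p(x)=\xi\phi(x)+M\|x'\|^2$, but is not a Kuhn-Tucker point. □

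## 4. A CONVERSE TO THE MULTIPLIER THEOREM

**THEOREM 3:** *Let $g$ be regular. Then statements (i) and (ii) below are equivalent.*

*(i) For all $A$ and $p$, the program $(P)$ has a Lagrange multiplier whenever each of its solutions is a Kuhn-Tucker point.*

*(ii) The system $g$ is equivalent to a strongly chordal system.*

*If $C$ is a finite union of subspaces, then they are also equivalent to:*

*(iii) For all $A$ and $p$, the program $(P)$ has a Lagrange multiplier whenever it is stable.*

PROOF. Theorem 2 and (4) give (ii) ⇒ (i) ⇒ (iii). Assume either (i), or (iii) with $C$ a finite union of subspaces. In both cases (ST) implies (LM), so Lemma 1 applies.

*Step 1. For each $a$ there is a quadratic form $h_a$ on $R_a$ which spans the restriction of $L$ to $R_a$, and whose radical contains $R_a\cap R_b$ for all $b\ne a$.*

If $C_a=R_a$, take $h_a=0$. So we may assume (i). Let $y\in C$, $t$ and $\nu$ satisfy (8), and put $A(\xi,s,u)=\xi y+st+u\nu$. Then

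$$g(A(\xi,s,u))=(s^2-\xi u)\,g(t)+2su\,g(t,\nu)+u^2g(\nu).$$

Suppose that $g(\nu)$ is not a multiple of $g(t)$. Then all points of $F$ satisfy an equation $u(\alpha s+\beta u)=0$ with $\beta\ne0$. Those with $u=0$ also have $s=0$. For large $M$ the form $q=Mu^2-s^2$ is therefore nonnegative on $F$. It vanishes there only on the line $s=u=0$, which is its radical. So (KT) holds.

However, (LM) fails. The form $q+\lambda g\circ A$ has no $\xi^2$ term, so if it is semidefinite it has no $\xi u$ term. Then $\lambda g(t)=0$, and its $s^2$ coefficient is $-1$.

Hence $g(\nu)$ is a multiple of $g(t)$. Since (8) persists when a vector of $T_y$ is added to $\nu$, homogeneity and continuity give

$$g=h(\cdot)\,g(t)\quad\text{on }T_y+R\nu \tag{11}$$

for some form $h$. By (8), $h$ is nondegenerate on the three dimensional span of $y,t,\nu$. So $h=0$ defines an irreducible quadric of dimension $\dim T_y$ which lies in $Y$ and contains $y$. For the point of Lemma 1(iii) this quadric must be $Y_a$. We obtain the form $h_a$, of rank at least three.

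Let $b$ be adjacent to $a$ in the tree, and suppose that $y\in R_a\cap R_b$ is not in the radical of $h_a$. By (7), $y\in C_a$. As the rank is at least three, (8) has a solution with $t,\nu\in R_a$. The quadric given by (11) contains $Y_a$ and so equals it. Therefore $T_y\subset R_a$.

The Zariski tangent space of $Y_b$ at $y$ thus lies in $R_a\cap R_b$, which lies in $C_a\cap C_b$. Its dimension is at least $\dim Y_b$, so $C_b=R_a\cap R_b\subset C_a$. This is impossible. The assertion for nonadjacent $b$ follows from (7).

*Step 2. Let $S$ be a subspace of some $R_r$. If the spaces $S\cap R_a$, $a\in I$, have pairwise zero intersections, then their sum is direct.*

Suppose not. After shrinking $I$ and $S$, there are nonzero $s_a\in S\cap R_a$, $a\in I$, which span $S$ and satisfy $\sum s_a=0$. Clearly $r\notin I$. By Step 1,

$$g=0\text{ on }S,\qquad g(s_a,R_a)=0. \tag{12}$$

Root the tree at $r$ and let $a'$ be the parent of $a$. For $a\in I$ choose $f_a\in R_a\setminus R_{a'}$. Those $f_b$ for which $b$ is $a$ or a descendant of $a$ are independent modulo $V_{a'a}$. To see this, apply (7) to a deepest $b$ occurring in a relation. The other $f_b$ lie in $V_{a'a}$. So there is a linear form $\phi_a$ which vanishes on $V_{a'a}$ and satisfies $\phi_a(f_b)=\delta_{ab}$.

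Let $y\in S\setminus R_a$. By (7), $y\notin V_{aa'}$, so some linear form $\psi$ vanishes on $V_{aa'}$ and has $\psi(y)=1$. The product $\phi_a\psi$ vanishes on $C$ and so belongs to $L$. Its bilinear form at $(y,\sum\gamma_bf_b)$ equals $\gamma_a/2$. Put

$$W=\Big\{\sum_{a\in I}\gamma_af_a:\ \sum_{a\in I}\gamma_a=0\Big\}.$$

A nonzero $w\in W$ has at least two nonzero coefficients, while a nonzero $y\in S$ lies in at most one $R_a$, $a\in I$. Hence $g(y,w)\ne0$. By compactness, for some $\kappa>0$,

$$\|g(y,w)\|\ge\kappa\|y\|\|w\|\quad\text{on }S\times W. \tag{13}$$

Fix $e\in I$ and put $w_a=f_a-f_e$. The $w_a$ with $a\neq e$ form a basis of $W$. So there is a bilinear form $\beta$ on $S\times W$ with $\sum_a\beta(s_a,w_a)\ne0$. Take

$$X=S\times W,\qquad A(y,w)=y+w,\qquad q(y,w)=2\beta(y,w)+M\|w\|^2.$$

Since $g(y+w)=2g(y,w)+g(w)$, inequality (13) gives (ST) for large $c$ and $M$. So $q+\lambda g\circ A\succeq0$ for some $\lambda$. This form vanishes on $S$, and hence $\beta(y,w)=-\lambda g(y,w)$. But (12) gives

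$$\sum_a g(s_a,w_a)=\sum_a g(s_a,f_a)-g\Big(\sum_a s_a,f_e\Big)=0,$$

which contradicts the choice of $\beta$.

*Step 3. There is a basis of $V$ in which every $R_a$ is a coordinate subspace.*

Let $S$ be a subspace of some $R_r$ and write $S_a=S\cap R_a$. A *relation on* $I$ is a family $s_a\in S_a$, $a\in I$, with sum zero. We claim that every relation on $I$ is a sum of relations on $I$ with only two nonzero terms.

Take a counterexample $(s_a)$ with $|I|$ least, and replace $S$ by the span of the $s_a$. By Step 2 there is a nonzero $z\in S_a\cap S_b$ for some $a\ne b$ in $I$. Write $z=\sum_{i\ne b}\gamma_is_i$.

If $\gamma_i\ne0$ for some $i\ne a$, consider the relation $\sum_{j\ne b}\gamma_js_j-z=0$ on $I\setminus\{b\}$, with $z$ placed in position $a$. Subtracting a multiple of it from $(s_a)$ leaves a relation on $I\setminus\{i\}$. Otherwise $s_a\in S_b$, and subtracting a two-term relation leaves a relation on $I\setminus\{a\}$. Both cases contradict minimality, and the claim follows.

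The claim gives $S_b\cap\sum_{a\in I}S_a=\sum_{a\in I}S_b\cap S_a$. Put $R_J=\bigcap_{a\in J}R_a$. Induction on $|I|$, for all $S$ at once, now yields

$$\dim\sum_{a\in I}S_a=\sum_{\emptyset\ne J\subset I}(-1)^{|J|-1}\dim (S\cap R_J). \tag{14}$$

For $J\ne\emptyset$ let $E_J$ be a complement of $\sum_{b\notin J}R_J\cap R_b$ in $R_J$. By downward induction, $R_J=\sum_{J'\supset J}E_{J'}$. By (14) with $S=R_J$,

$$\dim E_J=\sum_{J'\supset J}(-1)^{|J'\setminus J|}\dim R_{J'}.$$

Möbius inversion gives $\dim R_J=\sum_{J'\supset J}\dim E_{J'}$.

If $E_J\ne0$, then $J$ contains the path between any two of its nodes. So it has one more node than it has edges, and (6) becomes $\dim V=\sum_J\dim E_J$. Thus $V=\bigoplus_JE_J$, and we choose a basis in each $E_J$.

*Step 4. Conclusion.*

Join two basis vectors if they lie in a common $R_a$. The indices $a$ for which $R_a$ contains a given basis vector form a subtree. So the resulting graph is chordal, see Gavril (1974). By the Helly property of subtrees, its maximal cliques are the bases of the spaces $R_a$.

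Suppose that it has an induced sun, with basis vectors $b_i,u_i$. Choose $R_r$ containing all $b_i$, and $R_{a_i}$ containing $u_i,b_i,b_{i+1}$. Let $S=\{\sum\gamma_ib_i:\sum\gamma_i=0\}$. The spaces $S\cap R_{a_i}$ are the lines spanned by $b_i-b_{i+1}$. These lines are distinct and dependent, contrary to Step 2. By Farber's theorem the graph is strongly chordal.

By Step 1, $h_a$ involves only coordinates which belong to no other $R_b$. So all forms (9) vanish on $C$ and lie in $L$. Conversely, subtracting multiples of the $h_a$ from an element of $L$ leaves a form which vanishes on every $R_a$. Such a form is a combination of the monomials in (9). This proves (ii). □

## 5. STABILITY AND THE SIZE OF THE MULTIPLIER

For a convex program, the least stability constant equals the least norm of a multiplier. We now determine when this remains true for $(P)$ up to a factor. We write $\|\cdot\|_1$ for the trace norm. The following lemma is due to Fuchs and Caves (1995).

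**LEMMA 3:** *Let $\Xi\succeq0$ be an operator on $X$, and let $B,B'$ map $X$ linearly into Euclidean spaces. There is a finite decomposition $\Xi=\sum x_jx_j^t$ with*

$$\sum_j\|Bx_j\|\,\|B'x_j\|=\|B\,\Xi\,B'^t\|_1.$$

PROOF. Put $\rho=\Xi^{1/2}B^tB\,\Xi^{1/2}$, and define $\rho'$ likewise from $B'$. The right hand side equals $\operatorname{tr}(\rho^{1/2}\rho'\rho^{1/2})^{1/2}$. If $\rho,\rho'$ are positive definite, this is $\operatorname{tr}T\rho$, where $T\succ0$ solves $T\rho T=\rho'$. For an orthonormal eigenbasis $u_j$ of $T$,

$$\operatorname{tr}T\rho=\sum_j(u_j^t\rho u_j)^{1/2}(u_j^t\rho'u_j)^{1/2}.$$

For singular $\rho,\rho'$ take a limit of such bases. Now set $x_j=\Xi^{1/2}u_j$. □

Let $H=H_1\oplus\dots\oplus H_n$ be a real Hilbert space with coordinate projections $P_i$, and put

$$g_n(y)=yy^t-\sum_iP_iyy^tP_i. \tag{15}$$

Then $g_n(y)=0$ says that at most one block $P_iy$ is nonzero.

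**THEOREM 4:** *Let $X$ be any real vector space, $p$ the sum of a quadratic form and an affine function, and $A:X\to H$ affine. Put $\mu(\varepsilon)=\inf\{p(x):g_n(Ax)=\varepsilon\}$ and suppose that $\mu=\mu(0)$ is finite. If*

$$\mu(\varepsilon)\ge\mu-c\|\varepsilon\|_1\quad\text{for all trace class }\varepsilon, \tag{16}$$

*then there is a self-adjoint operator $\Lambda$, with $P_i\Lambda P_i=0$ for all $i$, such that*

$$\mu=\inf_x\{p(x)+\langle\Lambda Ax,Ax\rangle\},\qquad\|\Lambda\|\le12\,n^{\log_23}\,c. \tag{17}$$

*Conversely, any bounded multiplier $\Lambda$ of this form gives (16) with $c=\|\Lambda\|$. The factor $12\,n^{\log_23}$ cannot be replaced by one smaller than $\sqrt n-1$.*

PROOF. The converse is clear. For the direct statement, homogenize as in Corollary 1. Then $A$ is linear and $q(x)+c\|g_n(Ax)\|_1\ge0$. First let $X$ and $H$ be finite dimensional.

Let $\Xi\succeq0$ and $Z=A\Xi A^t$. Let $D=\sum_{i\in I}P_iDP_i$ be self-adjoint, where $1\le|I|\le2^k$. We show by induction on $k$ that there is a decomposition $\Xi=\sum x_jx_j^t$ for which the vectors $y_j=Ax_j$ satisfy

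$$\sum_j\|g_n(y_j)\|_1\le4\cdot3^k\,\|Z-D\|_1. \tag{18}$$

Let $I=\{i\}$. Deleting the diagonal blocks of an operator at most doubles its trace norm. Hence

$$\|g_n(y)\|_1\le2\|yy^t-P_iyy^tP_i\|_1\le4\|y\|\,\|P_i^\perp y\|.$$

Lemma 3 gives a decomposition with $\sum\|y_j\|\|P_i^\perp y_j\|=\|ZP_i^\perp\|_1\le\|Z-D\|_1$, as required.

If $|I|>1$, split $I$ into nonempty sets $I_0,I_1$ of size at most $2^{k-1}$, and put $P=\sum_{i\in I_0}P_i$. Lemma 3 gives a decomposition with

$$\sigma:=\sum_j\|Py_j\|\,\|P^\perp y_j\|=\|P(Z-D)P^\perp\|_1\le\tfrac12\|Z-D\|_1.$$

Let $\Xi_0$ be the sum of the terms with $\|Py_j\|\ge\|P^\perp y_j\|$, let $\Xi_1=\Xi-\Xi_0$, and put $Z_l=A\Xi_lA^t$. Each term of $Z_0$ satisfies

$$\|yy^t-Pyy^tP\|_1+\|P^\perp yy^tP^\perp\|_1\le4\|Py\|\,\|P^\perp y\|.$$

The terms of $Z_1$ satisfy the same inequality with $P$ and $P^\perp$ exchanged. Therefore

$$\|Z_0-PZP\|_1+\|Z_1-P^\perp ZP^\perp\|_1\le4\sigma.$$

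The trace norms of the two diagonal blocks of $Z-D$ add up to at most $\|Z-D\|_1$. It follows that

$$\|Z_0-PDP\|_1+\|Z_1-P^\perp DP^\perp\|_1\le3\|Z-D\|_1.$$

Applying the induction hypothesis to $\Xi_0$ and $\Xi_1$ proves (18).

Put $K=4\cdot3^{\lceil\log_2n\rceil}\le12\,n^{\log_23}$. By (18), for all $\Xi\succeq0$,

$$\operatorname{tr}q\Xi+Kc\min_D\|A\Xi A^t-D\|_1\ge0,$$

where $D$ ranges over the self-adjoint block diagonal operators. The second term is the maximum of $\operatorname{tr}\Lambda A\Xi A^t$ over self-adjoint $\Lambda$ with zero diagonal blocks and $\|\Lambda\|\le Kc$. The minimax theorem, with $\operatorname{tr}\Xi=1$, gives one such $\Lambda$ with $q+A^t\Lambda A\succeq0$.

In general, apply this to each finite dimensional subspace $X'\subset X$, with $H$ replaced by $\bigoplus_iP_iAX'$, and extend the multiplier by zero. Any cluster point of these multipliers in the weak operator topology satisfies (17).

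For the lower bound let $n\ge2$, and take $X=H=R^n$, $A=I$ and $p(y)=\sum_{i\ne j}y_iy_j$. Let $\|y\|=1$, let $y_1$ be a coordinate of largest modulus, and put $\delta=(1-y_1^2)^{1/2}$. Then

$$p(y)\ge-2\sqrt n\,|y_1|\delta-\delta^2,$$

$$\|g_n(y)\|_1\ge2|y_1|\delta,\qquad\|g_n(y)\|_1\ge\langle g_n(y)y,y\rangle\ge\delta^2.$$

So (16) holds with $c=\sqrt n+1$. A semidefinite matrix with zero diagonal vanishes. Hence the only multiplier is the matrix of $-p$, whose norm is $n-1$. □

**THEOREM 5:** *Let $g:R^d\to R^m$ be regular. Then the following are equivalent.*

*(i) There is a constant $K$ such that, for all $A$ and $p$, if $(P)$ is stable with constant $c$, then it has a Lagrange multiplier with $\|\lambda\|\le Kc$.*

*(ii) Either $\dim L\le1$, or $g$ is equivalent to the system of all equations $y_iy_j=0$ with $i$ and $j$ in different members of a family of disjoint index sets.*

PROOF. Statement (i) is invariant under equivalence. For one form $h$, (ST) says that $\max\{q+ch\circ A,\ q-ch\circ A\}\ge0$. By the lemma of Yuan (1990), some convex combination of these two forms is then positive semidefinite. The second family is covered by Theorem 4. So (ii) implies (i).

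Assume (i). Then Lemma 1 applies. We first show that there are no linear maps $A_\tau:R^2\to V$ such that, as $\tau\to0$,

$$g(A_\tau(\alpha,\beta))\longrightarrow(\alpha^2-\beta^2)e_1+\alpha\beta\,e_2,\qquad e_1,e_2\text{ independent}. \tag{19}$$

Otherwise $q=-\alpha^2-\beta^2$ would satisfy (ST) with one constant for all small $\tau$. The multipliers would be bounded, and in the limit we would obtain a positive semidefinite form of trace $-2$.

Now let $y\in C$, and let $\hat t:R^2\to T_y$ and $\hat\nu:R^2\to V$ be linear. For $A_\tau=\tau^{-1}\alpha y+\hat t+\tau\hat\nu$ we have

$$g\circ A_\tau\longrightarrow2\alpha\,g(y,\hat\nu)+g(\hat t). \tag{20}$$

Suppose that some $C_a\ne R_a$, and take $y,t,\nu$ from Lemma 1(iii). If some $g(y,\nu')$ were independent of $g(t)$, then $\hat t=\beta t$ and $\hat\nu=\alpha\nu+\beta\nu'$ would turn (20) into (19). So $g(y,\cdot)$ has rank one, and $Y_a$ is an irreducible hypersurface which is not a hyperplane. Its equation divides every element of $L$. Hence $\dim L\le1$.

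Finally suppose that $C_a=R_a$ for all $a$. For an edge $\{a,b\}$ take $y\in R_a\cap R_b$, $t_1\in R_a\setminus R_b$ and $t_2\in R_b\setminus R_a$. By (7) there are linear forms $\phi$ and $\psi$, vanishing on $V_{ab}$ and $V_{ba}$ respectively, with $\phi(t_2)=\psi(t_1)=1$. The form $\phi\psi\in L$ has $y$ in its radical and does not vanish at $(t_1,t_2)$. So $g(t_1,t_2)\notin g(y,V)$.

If some $g(y,\nu')$ were nonzero, then $\hat t=(\alpha+\beta)t_1+(\alpha-\beta)t_2$ and $\hat\nu=\beta\nu'$ would again give (19). Thus $R_a\cap R_b$ lies in $V_0=\{y:g(y,\cdot)=0\}$. On the other hand, every component contains $V_0$. By (6), $V/V_0$ is the direct sum of the spaces $R_a/V_0$. Lemma 1(i) now identifies $L$ with the second family in (ii). □

*Remark 2.* For the graph systems $y_iy_j=0$, $j\notin N[i]$, with $A$ and $p$ arbitrary, there are thus three levels. There is never a duality gap exactly when the graph is chordal. Stability always yields a multiplier exactly when it is strongly chordal. The stability constant always bounds a multiplier exactly when the graph becomes a disjoint union of cliques after deleting the vertices adjacent to all others.
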